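\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,booktabs,natbib,enumitem,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\Herm}{\mathbb{H}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\opnorm}[1]{\| #1 \|_{\mathsf{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Optimal matrix samplers from medians of dependent blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an explicit sampler for the mean of a function from $\{0,1\}^m$ to $d\times d$ matrices of norm at most one. It reaches operator norm error $\e$ with probability $1-\delta$ using $O(\e^{-2}\log(d/\delta))$ queries and $O(m+\log(d/\delta))$ random bits, and both counts are optimal up to constant factors. Like the optimal scalar sampler of Bellare, Goldreich and Goldwasser, it returns a median rather than an average. The median is taken in \emph{trace norm}, and it can be accurate in operator norm even when none of its inputs is. The error depends on the function only through its variances, and for a lifted version of the median $\log(1/\delta)$ multiplies only the weak variance. An analogous bound holds along any stationary Markov chain with an absolute spectral gap, where the gap appears only in a burn-in.
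\end{abstract}

\section{Introduction}\label{sec:intro}

Estimating an average by sampling consumes two resources: queries and random bits. For a bounded real function on $\{0,1\}^m$, the required amount of each has been known for three decades. Accuracy $\e$ with probability $1-\delta$ takes on the order of $\e^{-2}\log(1/\delta)$ queries and $m+\log(1/\delta)$ bits \citep{ceg}, and the median-of-averages sampler of \citet{bgg} meets both bounds at once. For functions whose values are $d\times d$ matrices, with error measured in operator norm, $O(\e^{-2}\log(d/\delta))$ independent queries suffice \citep{aw,tropp}. \citet{wx} began the search for matrix samplers that also economize on randomness. To our knowledge, every explicit construction since then has lost more than a constant factor in one of the two resources.

In this paper we remove that loss. A random walk on an expander makes the right number of queries, but uses $\e^{-2}\log(d/\delta)$ bits \citep{glss}. \citet{xz} ask for a matrix sampler with $O(m+\log(d/\delta))$ bits and polynomially many queries. They pose the question for samplers that return the average of their answers, and point out that nothing better than the expander walk was known even without this restriction. Their constructions, and the recent ones of \citet{cw}, come close to optimal. We settle the unrestricted problem, with the optimal number of queries.

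The scalar construction does not carry over directly. It splits the queries into blocks of size $O(\e^{-2})$, argues that most block averages are accurate, and lets a median discard the rest. For large $d$, such a block is too short to be accurate in operator norm. \emph{Every} block may be bad, each in its own directions, and then there is nothing for the usual median trick to select.

\subsection{Contributions}

Our route around this obstacle has a parallel in the analysis of least squares with dependent data by \citet{ztpm}. Cutting a dependent sample into blocks appears to divide the sample size by the block length. They keep this loss out of the rate by two observations. First, the leading term of Bernstein's inequality sees a block only through its variance. Second, the remaining part of the analysis is a \emph{lower uniform law} for a sum of positive semidefinite matrices. This law is needed only up to a constant, so whatever is lost in proving it is a burn-in. A sampler is a dependent process that we are free to design, and we use the first observation as a design rule.

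This rule tells us to make $n=Nk$ queries in $N$ blocks of size $k$, with only enough randomness inside each block to get its variance right. If the blocks are seeded by an expander walk, each new block costs $O(1)$ bits. Write $B_{1:N}$ for the block averages and $M_\star$ for the mean. A matrix Bernstein inequality for Markov chains \citep{nsw} then gives
\begin{equation}\label{eq:blocked}
\Big\|\frac1N\sum_{i=1}^N B_i-M_\star\Big\|_{\mathsf{op}}\lesssim \sqrt{\frac{\log(d/\delta)}{n}}+\frac{k\log(d/\delta)}{n}.
\end{equation}
The block length enters only the second term, so $k\approx\e^{-1}$ comes for free. An optimal seed, however, calls for $k\approx\e^{-2}$, at which point the second term is of order one.

A step resembling the second observation lets us replace that term by a burn-in. Let $\rho$ be a large multiple of the standard deviation of a block. We show that as soon as $N\gtrsim\log(d/\delta)$, whatever the block length, the spectral projections of the block errors satisfy the lower uniform law
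\begin{equation}\label{eq:lawintro}
\frac1N\sum_{i=1}^N\mathbf 1\{|B_i-M_\star|\le\rho\}\succeq\frac{99}{100}I .
\end{equation}
It remains to recover $M_\star$ from \eqref{eq:lawintro} without knowing the projections. Our main new observation is that any minimizer of $A\mapsto\sum_i\|A-B_i\|_1$, where $\|\cdot\|_1$ is the trace norm, lies within $20\rho$ of $M_\star$ in operator norm. A further step, in which the median is taken on a tensor power, separates the cost of dimension from the cost of confidence.

\paragraph{Informal version of Theorem~\ref{thm:main}.}
\textit{Once $n\gtrsim\log(d/\delta)$, an explicit sampler with $n$ queries and $m+O(\log(nd/\delta))$ random bits satisfies, for every matrix-valued function and with probability $1-\delta$:}
\begin{equation*}
\opnorm{\widehat M-M_\star}^2\lesssim\frac{\sigma^2\log(3d)+\sigma_*^2\log(1/\delta)}{n}.
\end{equation*}
\textit{Here $\sigma^2$ and $\sigma_*^2\le\sigma^2$ are the matrix variance and the weak variance of a single uniform query.}

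\paragraph{Applicability.}
The argument covers more than bounded functions on the cube:
\begin{itemize}[leftmargin=*]
\item the function need not be bounded, and the sampler is told neither variance;
\item the expander can be replaced by any stationary Markov chain with an absolute spectral gap, reversible or not (Theorem~\ref{thm:markov}).
\end{itemize}
It does not produce an optimal \emph{averaging} sampler. That problem is open already for $d=1$ \citep[Open Problem 4.24]{vadhan}, and we leave it open.

\paragraph{Outline.}
Section~\ref{sec:prels} sets up the problem and defines the estimator. Section~\ref{sec:results} states the upper bounds and the matching lower bounds, and Section~\ref{sec:related} places them in the literature. Section~\ref{sec:overview} presents the four components of the proof. We summarize in Section~\ref{sec:summary} and give all proofs in Appendix~\ref{sec:proofs}.

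\section{Preliminaries}\label{sec:prels}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The space of complex Hermitian $d\times d$ matrices is $\Herm_d$, with the semidefinite order $\preceq$. The operator, Frobenius and trace norms are $\opnorm{\cdot}$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\|\cdot\|_2$ is the Euclidean norm of a vector. For Hermitian $A$, the matrix $\mathbf 1\{|A|\le\rho\}$ is the orthogonal projection onto the span of the eigenvectors with eigenvalues in $[-\rho,\rho]$. Other spectral projections are written in the same way.

\paragraph{Problem Formulation.}
We have query access to $F:\{0,1\}^m\to\Herm_d$ and wish to estimate $M_\star\triangleq\E F(X)$, where $X$ is uniform. A \emph{sampler} has two parts. Its query map turns a uniform seed in $\{0,1\}^r$ into at most $n$ points of $\{0,1\}^m$. Its decoder turns the seed and the values of $F$ at those points into an estimate $\widehat M$. The sampler is \emph{$(\e,\delta)$-accurate} if
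\begin{equation*}
\Pr\big(\opnorm{\widehat M-M_\star}>\e\big)\le\delta\qquad\text{whenever}\qquad\max_x\opnorm{F(x)}\le1 .
\end{equation*}
It is \emph{averaging} if the decoder returns the mean of the answers. Hermitian values are no restriction. A general $F$ can be replaced by $\left(\begin{smallmatrix}0&F\\F^*&0\end{smallmatrix}\right)$, and the estimate read from the upper right block.

\paragraph{The Noise Term.}
To a square integrable random Hermitian matrix $Z$ we attach two numbers:
\begin{equation}\label{eq:variances}
\sv(Z)\triangleq\opnorm{\E Z^2}=\sup_{\|w\|_2=1}\E\|Zw\|_2^2,\qquad \sv_*(Z)\triangleq\sup_{\|w\|_2=1}\E\langle w,Zw\rangle^2\le\sv(Z).
\end{equation}
The \emph{matrix variance} of $F$ is $\sigma^2\triangleq\sv(F(X)-M_\star)$ and its \emph{weak variance} is $\sigma_*^2\triangleq\sv_*(F(X)-M_\star)$. The two can be far apart. For a symmetric matrix of independent random signs, $\sigma^2=d$ and $\sigma_*^2\le2$.

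\paragraph{Expanding Chains.}
A short walk on a constant degree expander stays far from uniform in total variation, so the $\beta$-mixing coefficients used by \citet{ztpm} carry no information here. We measure dependence between blocks in $L^2$ instead.

\begin{definition}\label{def:expanding}
Fix $\lambda\in[0,1)$. A Markov chain $\xi_{1:N}$ is $\lambda$-expanding if, for all $i<N$ and all real $g$ with $\E g(\xi_i)=0$ and $\E g(\xi_i)^2<\infty$,
\begin{equation*}
\E\big(\E[g(\xi_i)\mid\xi_{i+1}]\big)^2\le\lambda^2\,\E g(\xi_i)^2 .
\end{equation*}
\end{definition}

For a stationary chain, this says that the transition operator has norm at most $\lambda$ on mean zero functions. By the Markov property, conditioning on $\xi_j$ with $j>i$ gives the same inequality with $\lambda^{j-i}$ in place of $\lambda$. Summing over coordinates extends it to $g$ with values in a Euclidean space.

\paragraph{The Decoder.}
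For $q\in\mathbb N$, define the \emph{lift} $L_q:\Herm_d\to\Herm_{d^q}$ by
\begin{equation*}
L_q(A)\triangleq\frac1q\sum_{j=1}^q I^{\otimes(j-1)}\otimes A\otimes I^{\otimes(q-j)}.
\end{equation*}
The eigenvalues of $L_q(A)$ are the averages of $q$ eigenvalues of $A$, with repetition allowed. Hence $L_q$ is a linear isometry for the operator norm. Given block averages $B_{1:N}$, we choose any
\begin{equation}\label{eq:decoder}
\widetilde M_q\in\argmin_{A\in\Herm_{d^q}}\frac1N\sum_{i=1}^N\|A-L_q(B_i)\|_1,\qquad
\widehat M_q\in\argmin_{A\in\Herm_d}\opnorm{L_q(A)-\widetilde M_q}.
\end{equation}
For $q=1$ the second step does nothing, and $\widehat M_1$ is the trace norm median of $B_{1:N}$.

\section{Main Result}\label{sec:results}

The number of blocks and the largest lift that we use depend only on $d$ and $\delta$:
\begin{equation}\label{eq:parameters}
N\triangleq\lceil200\log(3d/\delta)\rceil,\qquad q_\star\triangleq\left\lceil\frac{\log(1/\delta)}{\log(3d)}\right\rceil .
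\end{equation}
Note that $d^{q_\star}\le d/\delta$.

\begin{theorem}\label{thm:main}
There are universal positive constants $c_1,c_2$ for which the following holds. Fix $m,d,n\in\mathbb N$ and $\delta\in(0,1)$, and assume the burn-in $n\ge N$. There is a query map, computable in time polynomial in $m$ and $n$, that produces $N$ blocks of $\lfloor n/N\rfloor$ queries from a seed of length
\begin{equation}\label{eq:seed}
r\le m+c_1\log(3nd/\delta).
\end{equation}
For every $F:\{0,1\}^m\to\Herm_d$ and every $q\in[q_\star]$, with probability at least $1-\delta$:
\begin{equation}\label{eq:main}
\opnorm{\widehat M_q-M_\star}^2\le c_2\Big(\sigma_*^2+\frac{\sigma^2}{q}\Big)\frac{\log(3d/\delta)}{n}.
\end{equation}
In particular, with probability at least $1-\delta$:
\begin{equation}\label{eq:mainweak}
\opnorm{\widehat M_{q_\star}-M_\star}^2\le 3c_2\,\frac{\sigma^2\log(3d)+\sigma_*^2\log(1/\delta)}{n}.
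\end{equation}
\end{theorem}

We comment on the statement before specializing it to bounded functions.

\begin{itemize}[leftmargin=*]
\item For $q=1$, the right hand side of \eqref{eq:main} is of order $\sigma^2\log(3d/\delta)/n$. This is the leading term of the matrix Bernstein inequality for $n$ independent queries, which would cost $mn$ bits. There is no second term, and the size of $F$ plays no role.
\item The bound \eqref{eq:mainweak} has the form of the standard deviation bound for the norm of a Gaussian matrix with the same covariance. For the random sign matrix of Section~\ref{sec:prels}, it improves $d\log(d/\delta)/n$ to $(d\log d+\log(1/\delta))/n$.
\item The queries do not depend on $q$. Both steps of \eqref{eq:decoder} are semidefinite programs of size polynomial in $N$ and $d^q$. The size is thus polynomial in $d$ and $\log(1/\delta)$ for $q=1$, but only polynomial in $d/\delta$ for $q=q_\star$.
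\item We have favored short proofs over small constants, and our $c_2$ is very large.
\end{itemize}

When $\opnorm{F}\le1$ we have $\sigma\le1$, and the case $q=1$ gives the sampler announced in the introduction.

\begin{corollary}\label{cor:sampler}
For all $m,d\in\mathbb N$ and $\e,\delta\in(0,1)$, there is an $(\e,\delta)$-accurate sampler with
\begin{equation*}
n=O\big(\e^{-2}\log(3d/\delta)\big)\qquad\text{and}\qquad r=O\big(m+\log(3d/\delta)\big).
\end{equation*}
If $\delta\le\e$, then moreover $r\le m+O(\log(3d/\delta))$. The query map and the decoder run in time polynomial in $m$, $d$, $1/\e$ and $\log(1/\delta)$.
\end{corollary}

Neither count can be improved, whatever the decoder, unless the number of queries is polynomially related to the size of the domain. For $d=1$ this is due to \citet{ceg}. We include the short extension that accounts for $\log d$.

\begin{proposition}\label{prop:lower}
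Fix $\e\in(0,1/8]$ and $\delta\in(0,1/32]$, and consider any $(\e,\delta)$-accurate sampler.
\begin{enumerate}[label=(\roman*)]
\item If $2^m\ge2\e^{-2}\log(2d/\delta)$, then $n\ge\frac1{29}\e^{-2}\log\frac{d}{16\delta}$.
\item If $n\le2^{m-1}$, then $r\ge m-1-\log_2n$ and $r\ge\log_2\frac d{2\delta}$.
\end{enumerate}
\end{proposition}

The proof of Theorem~\ref{thm:main} also applies when the dependence is given rather than designed.

\begin{theorem}\label{thm:markov}
Let $X_{1:n}$ be a stationary $\lambda$-expanding Markov chain on a standard Borel space. Let $F$ take values in $\Herm_d$, with $\E\opnorm{F(X_1)}^2<\infty$ and $M_\star=\E F(X_1)$. Fix $\delta\in(0,1)$ and assume the burn-in $n\ge40N/(1-\lambda)$. Set
\begin{equation*}
k=\lfloor n/(2N)\rfloor,\qquad S_k=\frac1{\sqrt k}\sum_{t=1}^k\big(F(X_t)-M_\star\big),
\end{equation*}
and let $B_i$ be the average of $F(X_t)$ over $(2i-2)k<t\le(2i-1)k$. There is a universal positive constant $c_3$ such that, with probability at least $1-\delta$:
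\begin{equation*}
\opnorm{\widehat M_{q_\star}-M_\star}^2\le c_3\,\frac{\sv(S_k)\log(3d)+\sv_*(S_k)\log(1/\delta)}{n}.
\end{equation*}
\end{theorem}

The covariances of the chain are summable, so $\sv(S_k)$ and $\sv_*(S_k)$ converge to the corresponding long-run variances as $k\to\infty$. The relaxation time $1/(1-\lambda)$ appears explicitly only in the burn-in.

\subsection{Comparison to Related Work}\label{sec:related}

The closest construction to ours is the scalar sampler of \citet{bgg}. Pairwise independent blocks \citep{cg}, seeded by an expander walk and combined by a median, are their design. Drawing each block from a neighborhood in a second expander is an idea of \citet{gw}. Our query map is a combination of these. What is new is the decoder, and the proof that the same queries suffice for matrices.

The table compares Corollary~\ref{cor:sampler} with earlier matrix samplers. We write $u=\log(3d/\delta)$, assume $\delta\le\e$, and let $\alpha>0$ be an arbitrary constant.

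\begin{center}
\begin{tabular}{llll}
\toprule
Construction & Random bits & Queries & Averaging\\
\midrule
\citet{aw} & $O(mu/\e^2)$ & $O(u/\e^2)$ & yes\\
\citet{glss} & $m+O(u/\e^2)$ & $O(u/\e^2)$ & yes\\
\citet{xz} & $m+O(\log\frac1\delta+\log\frac d\e\log\log d)$ & $O((u/\e^2)^{1+\alpha})$ & yes\\
\citet{xz} & $m+O(u)$ & $O(\frac{d^\alpha}{\e^{2+\alpha}}\log^{1+\alpha}\frac1\delta)$ & yes\\
Corollary~\ref{cor:sampler} & $m+O(u)$ & $O(u/\e^2)$ & no\\
\bottomrule
\end{tabular}
\end{center}

More recently, \citet{cw} related matrix samplers to quantum-proof extractors and gave almost optimal constructions. An averaging sampler that matched our two counts would resolve, at $d=1$, the open problem of \citet{vadhan} mentioned above. Some applications, including the connection to extractors, do need an average, and our sampler cannot replace one there.

\paragraph{Further Related Work.}
Confidence boosting in normed spaces goes back to \citet{ny}; see also \citet{minsker15} and \citet{hs}. These methods need most inputs to be accurate in the target norm. Each block then needs $\e^{-2}\log d$ queries, and the total contains the product of $\log d$ and $\log(1/\delta)$.

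For independent data, \citet{minsker18} and \citet{mw} estimate matrix means under a variance assumption by truncating spectra and by minimizing smooth trace losses. They are the closest precedent for our decoder, since they also obtain operator norm guarantees from a trace objective. Their losses are tuned to the noise level. To reach the centered variance they use fresh samples for recentering, or a sample size that grows with the dimension or an effective rank. We can afford neither with $O(\log(d/\delta))$ blocks and bits. The separation of dimension from confidence in \eqref{eq:mainweak} was obtained for independent data and general norms by \citet{lm}, through symmetrization and bounded differences. We do not have these tools along an expander walk, and use the lift in their place.

Finally, the inequalities of \citet{glss} and \citet{nsw} control the sample mean along a Markov chain. They require bounded matrices, and their leading terms carry the relaxation time. Theorem~\ref{thm:markov} needs two moments and has the block variances in its leading term.

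\section{Proof Overview}\label{sec:overview}

The proof has four parts. Proposition~\ref{prop:blocks} builds blocks with the right variances from few bits. Theorem~\ref{thm:median} is deterministic and shows that the lower uniform law \eqref{eq:lawintro} makes the median accurate. Theorem~\ref{thm:lowertail} establishes this law along an expanding chain. These three already give Corollary~\ref{cor:sampler}. Theorem~\ref{thm:lift} bounds the variance of the lift and is responsible for the weak variance.

\subsection{Blocking}

We use one fact about expanders (\citealp{gg}; see \citealp[Theorem 8.2]{hlw}). For every even $s$ there is an $8$-regular undirected multigraph on $\{0,1\}^s$, with neighbors computable in time polynomial in $s$, whose walk operator has norm at most $5\sqrt2/8$ on mean zero functions. Since $(5\sqrt2/8)^6<1/2$, taking $6j$ steps defines a neighbor map
\begin{equation}\label{eq:expander}
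\Gamma_{s,j}:\{0,1\}^s\times\{0,1\}^{18j}\to\{0,1\}^s
\end{equation}
whose walk operator has norm at most $2^{-j}$ on mean zero functions.

\begin{proposition}\label{prop:blocks}
Fix $m,k,N\in\mathbb N$. From at most $m+1+36\lceil\log_2(2k)\rceil+450N$ random bits one can generate, in polynomial time, a $2^{-25}$-expanding chain $\xi_{1:N}$ in which each $\xi_i$ determines $k$ points of $\{0,1\}^m$. For every $F$, the average $B_i$ of $F$ over these points satisfies
\begin{equation*}
\E B_i=M_\star,\qquad\sv(B_i-M_\star)\le2\sigma^2/k,\qquad\sv_*(B_i-M_\star)\le2\sigma_*^2/k.
\end{equation*}
\end{proposition}

\subsection{The Trace Norm Median}

For diagonal matrices, the trace norm median can be computed coordinate by coordinate, and its accuracy is the scalar median argument. The next result shows that commutativity is not needed.

\begin{theorem}\label{thm:median}
Fix $B_1,\dots,B_N,M\in\Herm_D$ and $\rho\ge0$, and suppose that
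\begin{equation}\label{eq:law}
\frac1N\sum_{i=1}^N\mathbf 1\{|B_i-M|\le\rho\}\succeq\frac{99}{100}I.
\end{equation}
Let $\Phi(A)\triangleq\frac1N\sum_{i=1}^N\|A-B_i\|_1$. Then every $A\in\Herm_D$ satisfies
\begin{equation*}
\opnorm{A-M}\le\max\big\{20\rho,\ 4(\Phi(A)-\min\Phi)\big\}.
\end{equation*}
\end{theorem}

Nothing is assumed about the size of $B_i-M$ outside the range of its projection. Condition \eqref{eq:law} plays the part that the lower tail of the empirical covariance plays in least squares: it forces the empirical objective to grow away from the target.

\subsection{The Lower Tail of the Spectral Projections}

\begin{theorem}\label{thm:lowertail}
Fix $N\ge200$ and a $2^{-25}$-expanding chain $\xi_{1:N}$. Let $T_i\in\Herm_D$ be a function of $\xi_i$ with $0\preceq T_i\preceq I$ and $\E T_i\preceq2^{-50}I$. Then
\begin{equation*}
\Pr\left(\frac1N\sum_{i=1}^N(I-T_i)\succeq\frac{99}{100}I\right)\ge1-3De^{-N/100}.
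\end{equation*}
\end{theorem}

A bound of this form also follows from \citet{glss} for regular graphs, and from \citet{nsw} for stationary chains. Since we need only constant accuracy, there is a short direct proof. As in the scalar case \citep{aks,ik}, it reduces the claim to bounds on products of the $T_i$. For matrices we carry out this reduction with Bernstein's inequality for polynomials.

\subsection{The Variance of the Lift}

\begin{theorem}\label{thm:lift}
For every square integrable random matrix $Z\in\Herm_d$ and every $q\in\mathbb N$:
\begin{equation*}
\sv(L_q(Z))\le\sv_*(Z)+\frac{2\sv(Z)}q .
\end{equation*}
\end{theorem}

The result belongs to the family of product state approximations for mean field Hamiltonians \citep{lieb,bh}; what matters here is that its error term is free of the dimension. The lift raises the dimension to $d^q$, but dimension enters only through Theorem~\ref{thm:lowertail}. That theorem already requires $N\gtrsim\log(1/\delta)$, so lifting up to $d^q\approx d/\delta$ costs only a constant factor.

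\section{Summary}\label{sec:summary}

The mean of a matrix-valued function can be estimated with the optimal number of queries and the optimal number of random bits at the same time. Two facts are responsible:
\begin{itemize}
\item The accuracy of the trace norm median is set by the second order statistics of a single block, and these can be arranged with very little randomness.
\item Dimension, confidence and the dependence between blocks enter only through a lower uniform law of constant accuracy, for which $O(\log(d/\delta))$ steps of an expander walk suffice.
\end{itemize}
We do not know whether an averaging sampler can match Corollary~\ref{cor:sampler}, or whether \eqref{eq:mainweak} can be attained in time polynomial in $d$ and $\log(1/\delta)$.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:blocks}}

By adding one input bit that $F$ ignores, we may assume that $m$ is even. Set $j=\lceil\log_2(2k)\rceil$. Identify $\{0,1\}^{18j}$ with the field of that size, and fix distinct elements $\gamma_1,\dots,\gamma_k$ of it. A block seed is a string $\xi=(x,a,b)$ of even length $s=m+36j$, where $x\in\{0,1\}^m$ and $a,b$ are field elements. It determines the points
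\begin{equation*}
x_t=\Gamma_{m,j}(x,a+\gamma_tb),\qquad t\in[k].
\end{equation*}
Draw $\xi_1$ uniformly, and let $\xi_{i+1}=\Gamma_{s,25}(\xi_i,y_i)$ for independent uniform $y_i\in\{0,1\}^{450}$. By \eqref{eq:expander}, this chain is $2^{-25}$-expanding and has uniform marginals. It uses no more bits than stated.

Now let $\xi$ be uniform. Each $x_t$ is uniform because the graph is regular, so $\E B_i=M_\star$. Let $g$ be a mean zero function on $\{0,1\}^m$ with values in a Euclidean space, and let $P$ be the walk operator of $\Gamma_{m,j}$. For $t\ne t'$, the labels $a+\gamma_tb$ and $a+\gamma_{t'}b$ are independent, uniform and independent of $x$. Hence
\begin{equation*}
\E\langle g(x_t),g(x_{t'})\rangle=\E\|Pg(x)\|_2^2\le4^{-j}\,\E\|g(X)\|_2^2\le\frac1k\E\|g(X)\|_2^2 .
\end{equation*}
Expanding the square gives $\E\|\frac1k\sum_tg(x_t)\|_2^2\le\frac2k\E\|g(X)\|_2^2$. Apply this to $g=(F-M_\star)w$ and to $g=\langle w,(F-M_\star)w\rangle$, and take suprema over unit vectors $w$ as in \eqref{eq:variances}. \hfill$\blacksquare$

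\subsection{Proof of Theorem~\ref{thm:median}}

After a translation we may take $M=0$. Suppose that $\mu\triangleq\opnorm A>20\rho$. We must show that $\Phi(A)-\min\Phi\ge\mu/4$. Negating $A$ and all the $B_i$ if necessary, we may assume that $Aw=\mu w$ for a unit vector $w$. We compare $A$ with
\begin{equation*}
A'\triangleq A-\frac\mu2ww^*,\qquad\text{for which}\qquad A'w=\frac\mu2w\quad\text{and}\quad\opnorm{A'}\le\mu .
\end{equation*}
Introduce the projections $T_i\triangleq\mathbf 1\{|B_i|>\rho\}$ and $Q_i\triangleq\mathbf 1\{A'-B_i\le0\}$.

\subsubsection{The vector $w$ is mostly positive for $A'-B_i$}

The matrix $K_i\triangleq\frac\mu2I-(A'-B_i)$ commutes with $Q_i$, and its eigenvalues on the range of $Q_i$ are at least $\mu/2$. Thus every vector $y$ satisfies
\begin{equation}\label{eq:resolvent}
\frac\mu2\|Q_iy\|_2\le\|K_iQ_iy\|_2=\|Q_iK_iy\|_2\le\|K_iy\|_2 .
\end{equation}
Take $y=w-T_iw$. Since $(\frac\mu2I-A')w=0$, we have
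\begin{equation*}
K_iy=-\Big(\frac\mu2I-A'\Big)T_iw+B_i(I-T_i)w,\qquad\text{so}\qquad\|K_iy\|_2\le\frac{3\mu}2\|T_iw\|_2+\rho .
\end{equation*}
Together with \eqref{eq:resolvent}, this gives
\begin{equation*}
\|Q_iw\|_2\le\|Q_iy\|_2+\|T_iw\|_2\le4\|T_iw\|_2+\frac{2\rho}\mu\le4\|T_iw\|_2+\frac1{10}.
\end{equation*}
By \eqref{eq:law}, $\frac1N\sum_i\|T_iw\|_2^2=\langle w,\frac1N\sum_iT_iw\rangle\le1/100$. Minkowski's inequality therefore yields
\begin{equation}\label{eq:mostlypositive}
\frac1N\sum_{i=1}^N\|Q_iw\|_2^2\le\Big(\frac4{10}+\frac1{10}\Big)^2=\frac14 .
\end{equation}

\subsubsection{Finishing the proof of Theorem~\ref{thm:median}}

The matrix $I-2Q_i$ is unitary, and $\tr[(I-2Q_i)(A'-B_i)]=\|A'-B_i\|_1$. By duality of the trace and operator norms,
\begin{equation*}
\|A-B_i\|_1\ge\tr\big[(I-2Q_i)(A-B_i)\big]=\|A'-B_i\|_1+\frac\mu2\big(1-2\|Q_iw\|_2^2\big).
\end{equation*}
Averaging over $i$ and using \eqref{eq:mostlypositive} gives $\Phi(A)\ge\Phi(A')+\mu/4\ge\min\Phi+\mu/4$. \hfill$\blacksquare$

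\subsection{Proof of Theorem~\ref{thm:lowertail}}

For $S=\{i_1<\dots<i_j\}\subset[N]$, write $T_S\triangleq T_{i_1}\cdots T_{i_j}$, with $T_\emptyset=I$. We first show that the sum of the $T_i$ is small whenever all long products are small, and then bound the products.

\begin{lemma}\label{lem:poly}
Suppose that $0\preceq T_i\preceq I$ for all $i\in[N]$. For every integer $\ell\ge1$:
\begin{equation*}
\Big\|\sum_{i=1}^NT_i\Big\|_{\mathsf{op}}\le\ell(1+R_\ell),\qquad R_\ell\triangleq\sum_{S\subset[N]:\,|S|>\ell}2^{|S|}\opnorm{T_S}.
\end{equation*}
\end{lemma}

\begin{proof}
Fix a unit vector $w$ and consider the complex polynomial
\begin{equation*}
p(z)=w^*\big(I+(z-1)T_1\big)\cdots\big(I+(z-1)T_N\big)w=\sum_{S\subset[N]}(z-1)^{|S|}\,w^*T_Sw .
\end{equation*}
For $|z|\le1$, each factor is a normal matrix with eigenvalues of the form $(1-t)+tz$, $t\in[0,1]$. These lie in the unit disk, so $|p(z)|\le1$. Let $p_\ell$ collect the terms with $|S|\le\ell$. It has degree at most $\ell$, and $|p_\ell|\le1+R_\ell$ on the unit disk because $|z-1|\le2$ there. Bernstein's inequality \citep[Section 5.1]{be} states that $\max_{|z|=1}|f'(z)|\le\ell\max_{|z|=1}|f(z)|$ for every polynomial $f$ of degree at most $\ell$. The claim follows since $p_\ell'(1)=w^*(\sum_iT_i)w$.
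\end{proof}

\begin{lemma}\label{lem:products}
Under the hypotheses of Theorem~\ref{thm:lowertail}, $\E\opnorm{T_S}^2\le D\,2^{-24|S|}$ for every $S\subset[N]$.
\end{lemma}

\begin{proof}
Let $S=\{i_1<\dots<i_j\}$. Set $Y_0=A_0=I$, and for $s\in[j]$ set
\begin{equation*}
Y_s=T_{i_s}Y_{s-1}T_{i_s},\qquad A_s=\E[Y_s\mid\xi_{i_s}].
\end{equation*}
Then $Y_j=T_S^*T_S$. For $s\ge2$, the matrix $Y_{s-1}$ and the state $\xi_{i_s}$ are conditionally independent given $\xi_{i_{s-1}}$. Hence, for every $s\in[j]$,
\begin{equation*}
A_s=T_{i_s}\,\E[A_{s-1}\mid\xi_{i_s}]\,T_{i_s}=T_{i_s}(\bar A+W)T_{i_s},
\end{equation*}
where $\bar A=\E A_{s-1}$ and $W=\E[A_{s-1}-\bar A\mid\xi_{i_s}]$. Write $\|A\|_{L^2}=(\E\|A\|_F^2)^{1/2}$. Since the chain is expanding and $T_{i_s}$ is a contraction,
\begin{equation*}
\|T_{i_s}WT_{i_s}\|_{L^2}\le\|W\|_{L^2}\le2^{-25}\|A_{s-1}\|_{L^2}.
\end{equation*}
Since $\E T_{i_s}^2\preceq\E T_{i_s}\preceq2^{-50}I$, we also have
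\begin{equation*}
\|T_{i_s}\bar AT_{i_s}\|_{L^2}^2\le\E\|T_{i_s}\bar A\|_F^2=\tr\big(\bar A\,\E[T_{i_s}^2]\,\bar A\big)\le2^{-50}\|A_{s-1}\|_{L^2}^2 .
\end{equation*}
Thus $\|A_s\|_{L^2}\le2^{-24}\|A_{s-1}\|_{L^2}$. As $\|A_0\|_{L^2}=\sqrt D$, we conclude that
\begin{equation*}
\E\opnorm{T_S}^2\le\E\tr Y_j=\E\tr A_j\le\sqrt D\,\|A_j\|_{L^2}\le D\,2^{-24j}.\qedhere
\end{equation*}
\end{proof}

Now take $\ell=\lfloor N/200\rfloor\ge1$. For $j>\ell$ we have $j>N/200$, and so $\binom Nj\le(eN/j)^j\le(200e)^j$. By Minkowski's inequality, Lemma~\ref{lem:products} and $400e\cdot2^{-12}<e^{-1}$,
\begin{equation*}
(\E R_\ell^2)^{1/2}\le\sqrt D\sum_{j>\ell}\big(400e\cdot2^{-12}\big)^j\le\frac{\sqrt D\,e^{-N/200}}{1-e^{-1}} .
\end{equation*}
Markov's inequality gives $\Pr(R_\ell>1)\le3De^{-N/100}$. When $R_\ell\le1$, Lemma~\ref{lem:poly} shows that $\opnorm{\sum_iT_i}\le2\ell\le N/100$. \hfill$\blacksquare$

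\subsection{Proof of Theorem~\ref{thm:lift}}

Let $\Psi$ be a unit eigenvector of $\E L_q(Z)^2$ for its largest eigenvalue $\Lambda=\sv(L_q(Z))$. Choose unit vectors $w_1,\dots,w_q\in\mathbb C^d$ that maximize $|\langle\Psi,w_1\otimes\dots\otimes w_q\rangle|$, and call the maximum $\kappa$. Product vectors span the space, so $\kappa>0$. Write $\mathbf w=w_1\otimes\dots\otimes w_q$, and adjust the phase of $w_1$ so that $\langle\Psi,\mathbf w\rangle=\kappa$.

Fix $A\in\Herm_d$. For real $t$, the vector $e^{tqL_q(A)}\mathbf w=e^{tA}w_1\otimes\dots\otimes e^{tA}w_q$ is again a product vector. By maximality,
\begin{equation*}
f(t)\triangleq\operatorname{Re}\langle\Psi,e^{tqL_q(A)}\mathbf w\rangle\le\kappa\,g(t),\qquad g(t)\triangleq\prod_{j=1}^q\|e^{tA}w_j\|_2,
\end{equation*}
with equality at $t=0$. Both functions are smooth, so $f''(0)\le\kappa g''(0)$.

Let $a_j=\langle w_j,Aw_j\rangle$. We have $g(0)=1$ and $\log g(t)=\frac12\sum_j\log\langle w_j,e^{2tA}w_j\rangle$. The first two derivatives of $\log g$ at zero are $\sum_ja_j$ and $2\sum_j(\|Aw_j\|_2^2-a_j^2)$. Consequently,
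\begin{align*}
q^2\operatorname{Re}\langle\Psi,L_q(A)^2\mathbf w\rangle=f''(0)&\le\kappa\Big[\Big(\sum_{j}a_j\Big)^2+2\sum_{j}\big(\|Aw_j\|_2^2-a_j^2\big)\Big]\\
&\le\kappa\Big[q\sum_{j}\langle w_j,Aw_j\rangle^2+2\sum_{j}\|Aw_j\|_2^2\Big].
\end{align*}
The vectors $\Psi$ and $w_j$ are deterministic, so we may set $A=Z$ and take expectations. The left hand side becomes $q^2\Lambda\kappa$, and the right hand side is at most $\kappa(q^2\sv_*(Z)+2q\sv(Z))$. Dividing by $q^2\kappa$ completes the proof. \hfill$\blacksquare$

\subsection{Finishing the proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:sampler} and Theorem~\ref{thm:markov}}

All three rest on the following lemma.

\begin{lemma}\label{lem:combine}
Let $N$ and $q_\star$ be as in \eqref{eq:parameters}, and fix $q\in[q_\star]$. Let $\xi_{1:N}$ be a $2^{-25}$-expanding chain. For each $i$, let $B_i\in\Herm_d$ be a function of $\xi_i$ with $\sv(B_i-M_\star)\le s^2$ and $\sv_*(B_i-M_\star)\le s_*^2$. Set $\rho^2=2^{50}(s_*^2+2s^2/q)$. With probability at least $1-\delta$, the matrices $L_q(B_i)$ and $L_q(M_\star)$ satisfy \eqref{eq:law}. On this event, $\opnorm{\widehat M_q-M_\star}\le40\rho$.
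\end{lemma}

\begin{proof}
Let $T_i=\mathbf 1\{|L_q(B_i-M_\star)|>\rho\}$. If $\rho=0$, then $T_i=0$ almost surely. Otherwise $T_i\preceq\rho^{-2}L_q(B_i-M_\star)^2$, and Theorem~\ref{thm:lift} gives $\E T_i\preceq2^{-50}I$. Apply Theorem~\ref{thm:lowertail} with $D=d^q\le d/\delta$. It shows that \eqref{eq:law} fails with probability at most
\begin{equation*}
3De^{-N/100}\le\frac{3d}\delta\Big(\frac\delta{3d}\Big)^2\le\delta .
\end{equation*}
When \eqref{eq:law} holds, Theorem~\ref{thm:median} gives $\opnorm{\widetilde M_q-L_q(M_\star)}\le20\rho$. By the choice of $\widehat M_q$, we then also have $\opnorm{\widetilde M_q-L_q(\widehat M_q)}\le20\rho$. The claim follows because $L_q$ is a linear isometry.
\end{proof}

\paragraph{Theorem~\ref{thm:main}.}
Use Proposition~\ref{prop:blocks} with $k=\lfloor n/N\rfloor\ge n/(2N)$. Since $N\le201\log(3d/\delta)$, the seed satisfies \eqref{eq:seed}, and $1/k\le402\log(3d/\delta)/n$. Lemma~\ref{lem:combine} with $s^2=2\sigma^2/k$ and $s_*^2=2\sigma_*^2/k$ gives \eqref{eq:main}. By \eqref{eq:parameters} we have $\log(3d/\delta)/q_\star\le2\log(3d)$. Since $\sigma_*\le\sigma$, it follows that
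\begin{equation}\label{eq:split}
\Big(\sigma_*^2+\frac{\sigma^2}{q_\star}\Big)\log(3d/\delta)\le3\sigma^2\log(3d)+\sigma_*^2\log(1/\delta),
\end{equation}
which gives \eqref{eq:mainweak}. \hfill$\blacksquare$

\paragraph{Corollary~\ref{cor:sampler}.}
We have $\E(F(X)-M_\star)^2=\E F(X)^2-M_\star^2\preceq I$, so $\sigma_*\le\sigma\le1$. Take $q=1$ and $n=\lceil c\,\e^{-2}\log(3d/\delta)\rceil$. For a large enough universal constant $c$, we have $n\ge N$, and $20\rho\le\e$ in the preceding argument. If $n\ge2^m$, query every point and use no randomness. Otherwise $\log n\le m$, and \eqref{eq:seed} gives $r=O(m+\log(3d/\delta))$. If $\delta\le\e$, then $\log n=O(\log(3d/\delta))$, which gives the second bound on $r$.

On the event \eqref{eq:law}, Theorem~\ref{thm:median} shows that every $A$ with $\Phi(A)\le\min\Phi+\e/4$ is within $\e$ of $M_\star$. The function $\Phi$ is convex and $\sqrt d$-Lipschitz in Frobenius norm. Its minimizers have Frobenius norm at most $2d$, because $\Phi(A)\ge\|A\|_1-d$ and $\Phi(0)\le d$. The projected subgradient method therefore finds such an $A$ in $O(d^3/\e^2)$ steps, each of which diagonalizes $N$ matrices of size $d$. \hfill$\blacksquare$

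\paragraph{Theorem~\ref{thm:markov}.}
Let $\xi_i$ be the segment of the trajectory on which $B_i$ is computed. These segments form a Markov chain. Let $t$ be the last time in the $i$th segment, so that the next segment starts at time $t+k+1$. For mean zero $g$, set $h(X_t)=\E[g(\xi_i)\mid X_t]$. By the Markov property,
\begin{equation*}
\E[g(\xi_i)\mid\xi_{i+1}]=\E[h(X_t)\mid X_{t+k+1}].
\end{equation*}
Since $h(X_t)$ has mean zero and $\E h(X_t)^2\le\E g(\xi_i)^2$, the chain $\xi_{1:N}$ is $\lambda^{k+1}$-expanding. The burn-in gives $k\ge19/(1-\lambda)$, and hence $\lambda^{k+1}\le e^{-19}\le2^{-25}$. By stationarity, Lemma~\ref{lem:combine} applies with $s^2=\sv(S_k)/k$ and $s_*^2=\sv_*(S_k)/k$. We conclude from $k\ge n/(4N)$ and from \eqref{eq:split}, with $\sv(S_k)$ and $\sv_*(S_k)$ in place of $\sigma^2$ and $\sigma_*^2$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:lower}}

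\paragraph{Queries.}
Draw $\theta\in\{\pm1\}^d$ uniformly. Given $\theta$, let each $F(x)$ be diagonal, with all diagonal entries independent signs and $\E[F(x)_{jj}\mid\theta]=3\e\theta_j$. Here $M_\star$ is the average of the realized $F$ over the domain. By Hoeffding's inequality, $|(M_\star)_{jj}-3\e\theta_j|\le\e$ for all $j$, except with probability $2d\exp(-2^m\e^2/2)\le\delta$. Hence the signs of the diagonal of $\widehat M$ equal $\theta$ with probability at least $1-2\delta$.

Condition on the seed. The sampler sees at most $n$ independent signs in each coordinate, and the coordinates are independent. The best probability of guessing $\theta$ is therefore $(1-p)^d$, where $p$ is the smallest error probability for a single coordinate. The Kullback--Leibler divergence between signs with means $3\e$ and $-3\e$ is $3\e\log\frac{1+3\e}{1-3\e}\le29\e^2$. By the Bretagnolle--Huber inequality \citep[Lemma 2.6]{tsybakov}, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Thus $p\ge p_0\triangleq\frac14e^{-29n\e^2}$ for every seed. It follows that
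\begin{equation*}
e^{-p_0d}\ge(1-p_0)^d\ge1-2\delta\ge e^{-4\delta},
\end{equation*}
so $p_0\le4\delta/d$. This rearranges to (i).

\paragraph{Random bits.}
Let $U_s$ be the set of points queried under the seed $s$. Suppose that $2^rn\le2^{m-1}$. Then $U=\bigcup_sU_s$ covers at most half of the domain. The two functions $F(x)=\pm\mathbf 1\{x\notin U\}I$ give the same answers under every seed, and their means are at distance at least $1>2\e$. One of them defeats the sampler with probability at least $1/2$, a contradiction. Hence $r\ge m-1-\log_2n$.

Next, fix $h=\min\{d,2^r\}$ distinct seeds $s_1,\dots,s_h$. For $\theta\in\{\pm1\}^h$, let $F_\theta(x)$ be diagonal, with $j$th entry $\theta_j\mathbf 1\{x\notin U_{s_j}\}$ for $j\le h$ and zero for $j>h$. Flipping $\theta_j$ leaves the answers under $s_j$ unchanged. Since $n\le2^{m-1}$, it moves the mean by at least $1$. So the seed $s_j$ fails for at least half of all $\theta$, and some $F_\theta$ makes at least $h/2$ seeds fail. Accuracy requires $h/2\le\delta2^r$. As $\delta<1/2$, this forces $h=d$ and $2^r\ge d/(2\delta)$. \hfill$\blacksquare$

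\end{document}
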